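\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}

\begin{document}

\title{Exact Recovery of Lattice Coordinates on Smooth Manifolds\\
via Integer Tangent Space Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The coordinates behind unorganized data $x_i=f(\tau_i)+\epsilon_i$ are in
general not identifiable, and guarantees in manifold learning usually assume
that $f$ is an isometry. We show that isometry is not needed for coordinates
that take equally spaced values, even when only a vanishing fraction of the
grid is observed. Let $f$ be an unknown bi-Lipschitz $C^s$ map, $s\ge2$, on a
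regular connected domain in $\R^d$. Let some of the coordinates be multiples
of a known step $1/n$, and let the samples be independent and uniform up to
constant factors. For fixed $d$, $s$ and regularity bounds, and noise at most
$c/n$, we recover these coordinates \emph{exactly} with high probability, up
to one integer affine change of basis, from $N=O(n^{d/s}\log n)$ points. The
algorithm finds integer coordinates on each local tangent space and aligns
them. At this sample size its expected cost after the neighbor search is
$O(N^{1+\gamma})$ per ambient dimension, for any fixed $\gamma>0$. We prove
that the sample size is minimax optimal up to a constant factor, even without
noise. With $o(n^{d/s}/\log^{d+1}n)$ points and noise of order $1/n$, even
approximate recovery is impossible in the worst case.
\end{abstract}

\section{Introduction}\label{sec:int}

High-dimensional data are often produced by turning a few knobs. An image may
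be determined by a pose and a lighting direction, and the output of a
simulation by a short list of parameters. Manifold learning seeks the settings
$\tau_i\in\R^d$ and the generating function $f$ from the outputs
$x_i=f(\tau_i)+\epsilon_i$ alone. Were the settings known, this would be a
regression problem. Without them there is a basic obstruction, because $f$ can
be composed with any diffeomorphism of the parameter domain. For $d\ge2$, even
prescribing the distribution of the $\tau_i$ does not remove this freedom
\cite{hypa,loc}.

Two lines of work get around the obstruction. The first restricts $f$. Isomap
\cite{isomap}, Hessian eigenmaps \cite{dogr} and their later analysis
\cite{arch,horan} concern isometries. The local tangent space alignment (LTSA)
algorithm of Zhang and Zha \cite{zz} was formulated for general $f$, but its
recovery theory is also isometric \cite{zz09}; when $f$ maps $\R^d$ to $\R^d$,
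LTSA just returns an affine image of the data. Piecewise affine \cite{kivva}
and real analytic \cite{mahu} maps have been treated for special latent
distributions. The second line adds information, such as an auxiliary variable
observed with each point \cite{khem}.

We take up a third possibility, suggested by the concluding section of
\cite{zz}. Zhang and Zha ask there for a formulation of \emph{discrete}
manifold learning, in which quantized global coordinates determine an
adjacency relation among the data points. They also ask how learnability
depends on the sampling density. Knobs often do move in equal steps, so we
assume that some coordinates are multiples of $1/n$. If all of the roughly
$n^d$ grid points were observed, the grid could be traced from neighbor to
neighbor. The question is how few of them suffice.

The answer is $n^{d/s}\log n$, where $s\ge2$ is the smoothness of $f$. The
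assumptions, given in section~\ref{sec:model}, are a bi-Lipschitz $C^s$ map, a
regular connected domain, and independent sampling that is uniform up to
constants. The dimension $d$ and the regularity bounds are fixed, and $n$ is
large and known.

1) With $Cn^{d/s}\log n$ points and noise at most $c/n$, the discrete
coordinates of \emph{every} point are recovered exactly with high probability,
up to a common integer affine map (Theorem~\ref{thm:main}). The remaining
coordinates may be continuous. After the neighbor search, the expected cost is
almost linear in this sample size (Theorem~\ref{thm:time}).

2) With $cn^{d/s}\log n$ points, every method fails at exact recovery on some
noise-free instance (Theorem~\ref{thm:exact}).

3) With $o(n^{d/s}/\log^{d+1}n)$ points, and noise bounded by any fixed
positive multiple of $1/n$, every method makes an error of constant order on
some instance (Theorem~\ref{thm:nothing}).

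When all coordinates are discrete and $s>2$, a sample of the size in 1)
typically contains no two neighboring grid points. When $s>2d$, it typically
repeats no value of any coordinate. For comparison, noise-free regression with
\emph{known} $\tau_i$ has minimax uniform error of order $(\log N/N)^{s/d}$
\cite{bauer}, so it also needs order $n^{d/s}\log n$ points to locate $f$ to
within one grid step. At that accuracy, being unorganized costs the data only
a constant factor.

The closest identifiability result we know is that of Barin-Pacela, Ahuja,
Lacoste-Julien and Vincent \cite{barin}. They allow an arbitrary
diffeomorphism and identify the cells of a grid formed by discontinuities of a
latent density. Their factors are continuous, and the whole distribution of
the data is taken as known. Latent quantization has been used empirically in
\cite{hsu}. For \emph{linear} $f$, hidden discrete coordinates have been found
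by lattice methods \cite{tagl,zadik}. Several of our tools are also borrowed.
The alignment matrix is from \cite{zz}, and the overlap argument for its null
space is from \cite{yzl,zz09}. Our local problem resembles the hidden number
problem \cite{bove}. Studying lattice points on a smooth graph through local
polynomials goes back to Bombieri and Pila \cite{bopi}, and
Lemma~\ref{lem:inv} is an elementary relative of the inverse form of Weyl's
theorem \cite{grta}.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:local} finds the
integer coordinates in one neighborhood, and section~\ref{sec:align} aligns
them. Section~\ref{sec:pm} reconstructs the manifold and its grid. The lower
bounds are proved in section~\ref{sec:lower}. Section~\ref{sec:comp} treats
the cost and summarizes the algorithm, and section~\ref{sec:con} lists open
questions.

\section{Manifold Learning with Discrete Coordinates}\label{sec:model}

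Fix integers $1\le q\le d\le m$ and $s\ge2$, and a number $L\ge2$. The first
$q$ coordinates are the discrete ones. For a positive integer $n$, put
\[
\Gamma_n=(n^{-1}\Z)^q\times\R^{d-q},\qquad \nu(\tau)=n(\tau^1,\dots,\tau^q).
\]
Let $\lambda_n$ be $n^{-q}$ times the product of counting measure and Lebesgue
measure on $\Gamma_n$. A \emph{grid cube} is a set $z+[0,M/n)^d$ with
$z\in n^{-1}\Z^d$ and $M$ a positive integer. Its $\lambda_n$-measure equals
its volume. We observe
\[
x_i=f(\tau_i)+\epsilon_i\in\R^m,\qquad i=1,\dots,N,
\]
under the following assumptions.
\begin{itemize}
\item[(A1)] The domain $\Omega\subset[-L,L]^d$ is compact and connected. For
$\tau\in\Omega$ and $0<t\le1/L$, the set $\Omega\cap B(\tau,t)$ contains a
ball of radius $t/L$.
\item[(A2)] The $\tau_i$ are independent with a common law $\mu$, and lie
within distance $1/n$ of $\Omega$. We have $\mu\le L\lambda_n$ everywhere and
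$\mu\ge\lambda_n/L$ on $\Omega$.
\item[(A3)] On the open $1/L$-neighborhood of $\Omega$, the map $f$ is $C^s$,
with $\|\nabla^jf\|\le L$ in operator norm for $1\le j\le s$, and
$\|f(\tau)-f(\tau')\|\ge\|\tau-\tau'\|/L$.
\item[(A4)] $\|\epsilon_i\|\le\sigma$. The noise may depend in any way on the
$\tau_j$'s.
\end{itemize}
The numbers $n,q,d,s,L$ are known, while $\Omega$, $\mu$ and $f$ are not. The
domain may have holes, and the coordinates need not be independent. Unequal
levels that are a smooth image of equal ones are covered, since the change of
scale can be absorbed in $f$.

We call $\nu_i=\nu(\tau_i)\in\Z^q$ the \emph{label} of $x_i$. By \emph{exact
recovery} we mean computing $T=[t_1,\dots,t_N]$ with
\begin{equation}\label{eq:exact}
t_i=A\nu_i+b\quad\mbox{for all $i$, for some }A\in GL_q(\Z),\ b\in\Z^q.
\end{equation}
These maps are the symmetries of the lattice. When $\Omega$ is the unit cube,
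we will reduce $A$ to a signed permutation.

The linear case shows why discreteness helps. Let $q=d=m=1$, $\sigma=0$ and
$f(\tau)=u\tau+v$. All differences $x_i-x_j$ are integer multiples of $u/n$,
and Euclid's algorithm typically finds this step from a few of them, however
large $n$ is. For nonlinear $f$ we must instead look for a smooth function of
$x$ that takes integer values on the data. There are false candidates, such as
$\nu(\nu-1)/2$. Its second derivative in $\tau$, however, is of order $n^2$.
We will see that a bound of order $n$ on the derivatives leaves only the
integer affine functions of the label.

Unless we say otherwise, $C$, $c$ and the constants in $O(\cdot)$ depend only
on $d,s,L$. We write $\|t\|_\Z$ for the distance from $t$ to $\Z$, $e$ for a
vector of ones, and $e_\alpha$ for the $\alpha$-th unit vector.

\section{Local Tangent Space and Its Integer Coordinates}\label{sec:local}

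The local computation uses a radius $r$, a rational tolerance $\delta$, and
integers $K,H,\kappa$, all specified below. It begins as in LTSA. Let
$I_i=\{j:\|x_j-x_i\|\le r\}$, let $\bar x_i$ be the mean of these points, and
let the orthonormal columns of $Q_i$ be their $d$ leading principal
directions. For $j\in I_i$, let $\theta_j$ be $Q_i^T(x_j-\bar x_i)$ rounded to
$n^{-2}\Z^d$. We suppress the dependence of $\theta_j$ on $i$.

Let $\cP$ be the set of polynomials on $\R^d$ of degree less than $s$ whose
nonconstant coefficients are at most $Kn$ in absolute value. Draw
$j_1,\dots,j_\kappa$ independently and uniformly from $I_i$, and form the
symmetric polytope
\begin{equation}\label{eq:K}
\cK_i=\bigl\{y\in\R^\kappa:\ \mbox{some $P\in\cP$ has }|P(\theta_i)|\le\delta
\mbox{ and }|P(\theta_{j_t})-y_t|\le\delta\mbox{ for all }t\bigr\}.
\end{equation}
For each integer point $y$ of $\cK_i$, choose any such $P$ and test whether
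\begin{equation}\label{eq:test}
\|P(\theta_j)\|_\Z\le 1/(4H)\qquad\mbox{for all }j\in I_i .
\end{equation}
If so, round $(P(\theta_j))_{j\in I_i}$ to an integer vector and \emph{keep}
it.

To identify the kept vectors, we first describe the slowly bending polynomials
that are nearly integral on a positive fraction of a lattice.

\begin{lemma}\label{lem:inv}
For $0<\eta<1$ there are a positive integer $H$ and numbers
$C_\eta,\delta_0>0$, depending only on $\eta,d,s$, with the following
property. Let $D=[-M,M)^d$ with an integer $M>1/\eta$, and let
$0<\delta\le\delta_0$. Let $\psi$ be a polynomial of degree less than $s$ with
$\|\nabla\psi(u)-\nabla\psi(u')\|\le\delta$ on $D$. If
\[
\lambda_1\{u\in D:\|\psi(u)\|_\Z\le\delta\}\ge\eta\,\lambda_1(D),
\]
then there are $a\in\Z^q$ and $b\in\Z$ such that
\[
\Bigl|\psi(u)-\frac{a_1u^1+\dots+a_qu^q+b}{H}\Bigr|\le C_\eta\delta
\qquad\mbox{for all }u\in D.
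\]
\end{lemma}

\begin{proof}
Call $u\in D\cap\Gamma_1$ good if $\|\psi(u)\|_\Z\le\delta$. Put
$h=\lceil2/\eta\rceil$ and $H=h!$. Fix $\alpha\le q$, and cut each lattice
line in direction $e_\alpha$ into $\lceil 2M/h\rceil$ blocks of at most $h$
consecutive points. If no block had two good points, the good fraction would
be at most $1/h+1/(2M)<\eta$. So $u$ and $u+le_\alpha$ are good for some $u$
and some $1\le l<h$. By the mean value theorem, $l\partial_\alpha\psi$ is
within $2\delta$ of an integer at some point, and hence within $(h+2)\delta$
of that integer throughout $D$. Multiplying by $H/l$ gives $a_\alpha\in\Z$
with
\[
|H\partial_\alpha\psi-a_\alpha|\le H(h+2)\delta\quad\mbox{on }D.
\]
Let $\phi=H\psi-\sum_\alpha a_\alpha u^\alpha$ and
$\delta_1=H(1+d(h+2))\delta$. Then $\|\phi\|_\Z\le\delta_1$ on
$u+[0,1)^q\times\{0\}$ for every good $u$. These sets fill at least a fraction
$\eta$ of the volume of $D$.

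It remains to bound the oscillation $\omega$ of $\phi$ on $D$. Suppose
$\omega>0$, and rescale $D$ to the unit cube. Some partial derivative $\phi'$
then has supremum norm at least $\omega/d$. The Remez inequality of
\cite{brga} states that a polynomial $p$ of degree at most $s$ on the unit
cube satisfies $\sup|p|\le(4d/|S|)^s\sup_S|p|$ for every subset $S$ of volume
$|S|>0$. Hence, with $t=(\eta/8d)^s/(2d)$, the set where $|\phi'|<t\omega$ has
volume at most $\eta/2$.

On a line in the direction of differentiation, the set where
$|\phi'|\ge t\omega$ consists of at most $2s$ intervals. On each of them
$\phi$ is monotone. If $\delta_1\le1/2$, it meets at most $\omega+2$ of the
intervals $[b-\delta_1,b+\delta_1]$, $b\in\Z$, each on a set of length at most
$2\delta_1/(t\omega)$. Therefore
\[
\frac\eta2\le\frac{4s\delta_1(\omega+2)}{t\omega}.
\]
Choose $\delta_0$ so that $\delta_1\le t\eta/(16s)$. Then
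$\omega\le32s\delta_1/(t\eta)$. Since $\phi$ stays within $\omega+\delta_1$ of
a single integer $b$, the lemma follows.
\end{proof}

We now fix the parameters. The constants $K$ and $K'$ come from
Lemma~\ref{lem:chart} and depend only on $d,s,L$. Take any $\beta>0$ and put
$\kappa=\lceil\beta\log N\rceil$. Choose $\eta$ from $\beta,d,s,L$ as in the
proof of Lemma~\ref{lem:count}. Take $H,C_\eta,\delta_0$ from
Lemma~\ref{lem:inv}, and choose $\delta$ with
\begin{equation}\label{eq:delta}
3\delta\le\delta_0,\qquad 3(C_\eta+1)\delta\le1/(4H).
\end{equation}
Then choose $\rho>0$ small, $C_*$ large and $n_0$ large, in this order. We set
$r=\rho n^{-1/s}$ and assume
\begin{equation}\label{eq:regime}
\sigma\le r^s=\rho^s/n,\qquad N\ge C_*n^{d/s}\log n,\qquad n\ge n_0 .
\end{equation}
Note that $r\to0$ and $nr\to\infty$ as $n\to\infty$.

Let $M=\lceil3Lrn\rceil$ and $D_z=z+[-M/n,M/n)^d$ for $z\in n^{-1}\Z^d$. Let
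$z_i$ be a point of $n^{-1}\Z^d$ nearest to $\tau_i$, so that
$\nu(z_i)=\nu_i$. By (A3) and (A4),
\begin{equation}\label{eq:nbr}
\|\tau_j-\tau_i\|\le r/(2L)\ \Longrightarrow\ j\in I_i\ \Longrightarrow\
\tau_j\in D_{z_i}.
\end{equation}
Put $r_0=r/(8L)$. By (A1), for each $\tau$ within $1/n$ of $\Omega$ there is a
grid cube $E(\tau)\subset\Omega\cap B(\tau,r_0)$ of side at least $cr$.

The polynomials in (\ref{eq:K}) depend on the data, so we will compare them
with a fixed finite family. Let $\cR_z$ consist of the polynomials in $\tau-z$
of degree less than $s$ with coefficients in $n^{-1}\Z\cap[-K'n,K'n]$.
Consider the sets
\[
\{\tau\in D_z:\|R(\tau)\|_\Z\le3\delta\},\quad R\in\cR_z,
\]
and
\[
\{\tau\in D_z:a\cdot(\nu(\tau)-\nu(z))=0\},\quad a\in\Z^q,\ 0<\|a\|_\infty\le n.
\]
Such a set is \emph{thin at $z$} if its $\lambda_n$-measure is less than
$\eta\lambda_n(D_z)$. Every set of the second kind is thin, because its
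relative measure is at most $1/(2M)$.

\begin{lemma}\label{lem:count}
With probability at least $1-1/n$, the following statements all hold.
\begin{itemize}
\item[(a)] Every cube $E(\tau)$ contains samples with labels in every residue
class modulo $H\Z^q$, and $cNr^d\le|I_i|\le CNr^d$ for every $i$.
\item[(b)] For every $i$ and every scalar or vector polynomial $p$ of degree
less than $s$,
\[
\sup_{D_{z_i}}\|p\|^2\le\frac{C}{Nr^d}\sum_{j:\,\tau_j\in E(\tau_i)}\|p(\tau_j)\|^2 .
\]
\item[(c)] For no $i$ do the draws $\tau_{j_1},\dots,\tau_{j_\kappa}$ all lie
in one set that is thin at $z_i$.
\end{itemize}
\end{lemma}

\begin{proof}
Consider the grid cubes in $[-2L,2L]^d$, their intersections with residue
classes, and the thin sets in this region. For $n\ge n_0$ there are at most
$n^C$ of these sets. By Bernstein's inequality, a binomial variable $X$
satisfies $|X-\E X|\le\frac12\E X+u$ except with probability $2e^{-u/5}$. So
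with probability at least $1-1/(2n)$, each of these sets $F$ contains between
$\frac12N\mu(F)-C\log n$ and $\frac32N\mu(F)+C\log n$ samples. Since
$Nr^d\ge C_*\rho^d\log n$, the choice of $C_*$ makes $C\log n$ smaller than
any prescribed multiple of $Nr^d$.

A residue class occupies at least a fraction $(2H)^{-q}$ of $E(\tau)$. Thus
(a) follows from (A2) and (\ref{eq:nbr}).

For (b) it suffices to treat scalar $p$. Write $E=E(\tau_i)$. The equivalence
of norms on polynomials gives
$\sup_{D_{z_i}}(|p|+r\|\nabla p\|)\le C\sup_E|p|$. Hence
$|p|\ge\frac12\sup_E|p|$ on a grid subcube of $E$ of side at least $cr$, and
this subcube contains at least $cNr^d$ samples.

A thin set contains at most $C\eta Nr^d$ samples, and hence at most a fraction
$C\eta$ of $I_i$. Given the data, (c) therefore fails with probability at most
$Nn^C(C\eta)^\kappa$. We have $n\le N^s$ and $\kappa\ge\beta\log N$. So this
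is at most $1/(2n)$ once $\eta$ is small in terms of $\beta,d,s,L$.
\end{proof}

Through section~\ref{sec:pm} we work on the event of Lemma~\ref{lem:count}.
The next lemma passes between polynomials in $\theta$ and polynomials in
$\tau$.

\begin{lemma}\label{lem:chart}
There are $K,K'$, depending only on $d,s,L$, such that for every $i$:
\begin{itemize}
\item[(a)] For each $\alpha\le q$, some $P\in\cP$ satisfies
$|P(\theta_j)-(\nu_j^\alpha-\nu_i^\alpha)|\le\delta$ for all $j\in I_i$.
\item[(b)] If $P\in2\cP$ and $|P(\theta_i)|\le2\delta$, then some
$R\in\cR_{z_i}$ satisfies $|P(\theta_j)-R(\tau_j)|\le\delta$ for all
$j\in I_i$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $J$ be the Jacobi matrix of $f$ at $\tau_i$. Since $\sigma\le r^2$, we
have $x_j=f(\tau_i)+J(\tau_j-\tau_i)+O(r^2)$ on $I_i$. The best fitting affine
$d$-plane thus has root mean square residual $O(r^2)$. So the affine map
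\[
\tau\mapsto(I-Q_iQ_i^T)\bigl(f(\tau_i)-\bar x_i+J(\tau-\tau_i)\bigr)
\]
has root mean square $O(r^2)$ over $I_i$. By Lemma~\ref{lem:count}(a,b) it is
$O(r^2)$ on all of $D_{z_i}$, which gives $\|(I-Q_iQ_i^T)J\|=O(r)$. The
singular values of $J$ are at least $1/L$. Hence those of $Q_i^TJ$ are at
least $1/(2L)$.

Let $F(\tau)=Q_i^T(f(\tau)-\bar x_i)$. Then $\|F\|=O(r)$ on $D_{z_i}$, and
$\theta_j=F(\tau_j)+O(\sigma+n^{-2})$. By the inverse function theorem, $F$ is
injective on a ball of radius $c$ about $\tau_i$. Its inverse is defined on a
ball of radius $c$ about $0$, and has derivatives of orders $1,\dots,s$
bounded by $C$.

For (a), take the Taylor polynomial of degree $s-1$ at $0$ of
$n(F^{-1})^\alpha-\nu_i^\alpha$. Its nonconstant coefficients are $O(n)$,
which determines $K$. For (b), the derivatives of $P\circ F$ of orders
$0,\dots,s$ are $O(n)$ on $D_{z_i}$, which determines $K'$. Take the Taylor
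polynomial of $P\circ F$ at $z_i$ and round its coefficients to $n^{-1}\Z$. In
both cases the error is $O(nr^s+n\sigma+1/n)=O(\rho^s+1/n)$. This is at most
$\delta$ by the choice of $\rho$ and $n_0$.
\end{proof}

\begin{theorem}\label{thm:local}
On the event of Lemma~\ref{lem:count}, every vector kept at $i$ has the form
$(v\cdot(\nu_j-\nu_i))_{j\in I_i}$ with $v\in\Z^q$ and $\|v\|\le C$, and each
of $v=e_1,\dots,e_q$ occurs. Moreover, $2\cK_i$ contains at most $(CH)^q$
integer points.
\end{theorem}

\begin{proof}
Let $y$ be an integer point of $2\cK_i$. Let $P\in2\cP$ be any polynomial
witnessing this, and take $R$ from Lemma~\ref{lem:chart}(b). Then
$\|R(\tau_{j_t})\|_\Z\le3\delta$ for all $t$. By Lemma~\ref{lem:count}(c), the
set $\{\tau\in D_{z_i}:\|R(\tau)\|_\Z\le3\delta\}$ is not thin.

The polynomial $\psi(u)=R(z_i+u/n)$ has a gradient of size $O(1)$ on
$[-M,M)^d$, and this gradient varies by $O(r)\le3\delta$. Lemma~\ref{lem:inv},
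applied with $3\delta$, gives $a\in\Z^q$ and $b\in\Z$ with
\[
\bigl|R(\tau)-\bigl(a\cdot(\nu(\tau)-\nu_i)+b\bigr)/H\bigr|\le3C_\eta\delta
\quad\mbox{on }D_{z_i}.
\]
Comparing $u=0$ with $u=-e_\alpha$ shows that $\|a\|\le CH$. Since
$|R(\tau_i)|\le3\delta$, condition (\ref{eq:delta}) forces $b=0$. Consequently
\begin{equation}\label{eq:close}
|P(\theta_j)-a\cdot(\nu_j-\nu_i)/H|\le1/(4H),\qquad j\in I_i .
\end{equation}
The numbers $y_t$ and $a\cdot(\nu_{j_t}-\nu_i)/H$ are multiples of $1/H$ that
differ by less than $1/H$. Hence
\begin{equation}\label{eq:y}
y_t=a\cdot(\nu_{j_t}-\nu_i)/H,\qquad t=1,\dots,\kappa .
\end{equation}
This bounds the number of integer points.

Suppose that $P$ passes the test (\ref{eq:test}). By (\ref{eq:close}), each
$a\cdot(\nu_j-\nu_i)/H$ is within $1/(2H)$ of the rounded value of
$P(\theta_j)$, and so equals it. By Lemma~\ref{lem:count}(a), some $j\in I_i$
has $\nu_j-\nu_i\equiv e_\alpha$ modulo $H$. Thus $H$ divides each $a_\alpha$,
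and $v=a/H$ is integral.

Finally, $y=(\nu^\alpha_{j_t}-\nu_i^\alpha)_t$ lies in $\cK_i$ by
Lemma~\ref{lem:chart}(a). Whichever witness is chosen for it, (\ref{eq:y})
gives $(a-He_\alpha)\cdot(\nu_{j_t}-\nu_i)=0$ for all $t$. By
Lemma~\ref{lem:count}(c), $a=He_\alpha$. Then (\ref{eq:close}) shows that the
witness passes the test and yields $v=e_\alpha$.
\end{proof}

\section{Label Extraction through Alignment}\label{sec:align}

Each neighborhood now knows its labels, but in a basis of its own. We
reconcile the bases with the alignment matrix of \cite{zz}, using the kept
vectors in place of the tangent coordinates. Let $V_i\subset\R^{I_i}$ be the
span of $e$ and the vectors kept at $i$, and let $\Pi_i$ be the orthogonal
projector onto $V_i$. Let $S_i$ be the selection matrix for which $S_i^Ty$ is
the restriction of $y\in\R^N$ to $I_i$. Put
\begin{equation}\label{eq:B}
B=\sum_{i=1}^NS_i(I-\Pi_i)S_i^T .
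\end{equation}
Among the vectors kept at $i=1$, choose $q$ of which all the others are
integer combinations. Extend each of them to a null vector of $B$, and let
these null vectors be the rows of $T=[t_1,\dots,t_N]$.

\begin{theorem}\label{thm:main}
Assume {\rm(A1)--(A4)} and fix $\beta>0$. There are $c_*,C_*,n_0>0$, depending
only on $d,s,L,\beta$, such that if
\[
n\ge n_0,\qquad\sigma\le c_*/n,\qquad N\ge C_*\,n^{d/s}\log n,
\]
then the following holds with probability at least $1-1/n$. The null space of
$B$ is spanned by $e$ and the $q$ vectors
$(\nu_1^\alpha,\dots,\nu_N^\alpha)^T$. The choice above is possible, the
extensions exist and are unique, and
\[
t_i=A(\nu_i-\nu_1),\qquad i=1,\dots,N,
\]
for a matrix $A\in GL_q(\Z)$ with $\|A\|,\|A^{-1}\|\le C$.
\end{theorem}

\begin{proof}
Take $c_*=\rho^s$, so that (\ref{eq:regime}) holds. By
Theorem~\ref{thm:local}, $V_i$ consists of the affine functions of the label,
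restricted to $I_i$. Thus $By=0$ if and only if $y$ agrees on each $I_i$ with
an affine function $l_i$ of the label. By Lemma~\ref{lem:count}(b), $l_i$ is
determined by its values at the samples in $E(\tau_i)$.

If $\|\tau_i-\tau_j\|\le3r_0$, then those samples lie in both $I_i$ and $I_j$
by (\ref{eq:nbr}). Hence $l_i=l_j$. The graph of such pairs is connected.
Otherwise the samples would split into two groups more than $3r_0$ apart.
Every point of $\Omega$ is within $r_0$ of a sample, by
Lemma~\ref{lem:count}(a). The open $\frac32r_0$-neighborhoods of the two groups
would therefore be disjoint, cover $\Omega$, and both meet $\Omega$,
contradicting (A1). So all the $l_i$ coincide. This identifies the null space
and shows that restriction to $I_1$ maps it bijectively onto $V_1$.

The kept vectors with $v=e_1,\dots,e_q$ are an admissible choice. For any
admissible choice, the corresponding $v$'s generate $\Z^q$. They are therefore
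the rows of a unimodular matrix $A$. Its entries are bounded by $C$, and
Cramer's rule bounds $A^{-1}$.
\end{proof}

{\sc Remark.} The tangent spaces are only approximate, but none of their error
reaches $B$, because it is removed by rounding. This is why no estimate of the
spectral gap of $B$ is needed. The constants do not depend on the ambient
dimension $m$.

{\sc Remark.} The order of the noise bound cannot be improved. Even when $f$
is known to be the identity, noise of size $1/n$ can move a point onto its
neighbor in the grid.

\section{Constructing the Manifold and Its Grid}\label{sec:pm}

With the labels in hand, what remains is regression. Suppose $q=d$. For
$u\in\R^d$, let $t_i/n$ be the recovered point nearest to $u$. Fit a
polynomial of degree less than $s$ to the pairs $(t_j/n,x_j)$, $j\in I_i$, by
least squares, and let $\hat f(u)$ be its value at $u$.

\begin{theorem}\label{thm:pm}
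Under the assumptions of Theorem~\ref{thm:main}, and on the same event:
\begin{itemize}
\item[(a)] If $q=d$, then $\|\hat f(A(\tau-\tau_1))-f(\tau)\|\le C/n$ for all
$\tau\in\Omega$.
\item[(b)] If $\Omega=[0,1]^d$, then the $q$ discrete coordinates can be
computed individually, up to their order, signs and origins.
\end{itemize}
\end{theorem}

\begin{proof}
(a) The matrices $A^{\pm1}$ are bounded, and some sample lies within $r_0$ of
$\tau$. So the selected index satisfies $\|\tau-\tau_i\|\le Cr$. Polynomial
fitting commutes with affine changes of variable, so we may work in the
variable $\tau$. The Taylor polynomial of $f$ at $\tau_i$ matches the $x_j$,
$j\in I_i$, to within $O(r^s+\sigma)=O(r^s)$. Its difference from the fitted
polynomial thus has root mean square $O(r^s)$ on $I_i$. By
Lemma~\ref{lem:count}(b) and the equivalence of norms, the difference is
$O(r^s)$ on $B(\tau_i,Cr)$. Now use $r^s\le1/n$.

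(b) Extend every vector kept at $i=1$ to a null vector
$(v\cdot(\nu_j-\nu_1))_j$ of $B$. There is a sample within $r_0$ of each
corner of $\Omega$. So the largest and smallest entries of this null vector
differ by $(1+O(r))\,n\|v\|_1$. The nonzero vectors for which this difference
is below $3n/2$ are those with $v=\pm e_\alpha$, and every $\alpha$ is
represented.
\end{proof}

In case (b) with $q=d$, we obtain the distance $\|\nu_i-\nu_j\|_1$ in the grid
graph between every two data points, although almost all vertices of that
graph may be unobserved. In particular we obtain the adjacency relation asked
for in \cite{zz}.

\section{Sample Size Analysis}\label{sec:lower}

We now show that no method can do with fewer points. In this section
$L\ge L_0(d,s)$ for a suitable $L_0$, and $N=N(n)\to\infty$ as $n\to\infty$.
An \emph{instance} is a choice of $\Omega$, $\mu$, $f$ and a noise law
satisfying (A1)--(A4). Our instances take values in $\R^d\subset\R^m$.
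Estimators may be randomized, and their cost is unrestricted.

\begin{theorem}\label{thm:exact}
There is $c=c(d,s)>0$ such that, if $N\le c\,n^{d/s}\log n$, then every
estimator achieves {\rm(\ref{eq:exact})} with probability $o(1)$ on some
instance. This holds with $\sigma=0$, $\Omega=[0,1]^d$ and $\mu$ proportional
to $\lambda_n$ on $\Omega$.
\end{theorem}

\begin{proof}
In the half $\tau^1>1/2$ of $\Omega$, place $G\ge cn^{d/s}$ disjoint grid
cubes $z_l+[0,\ell)^d$. Here $n^{-1/s}\le\ell\le2n^{-1/s}$, and $n\ell$ is
divisible by $4$. Call $z_l+\ell[1/4,3/4)^d$ the core of the $l$-th cube. Let
$\chi$ be smooth, supported in $(0,1)^d$, and equal to $1$ on $[1/8,7/8]^d$.
For independent fair bits $\omega_l\in\{0,1\}$, put
\[
f_\omega(\tau)=\tau+\frac{e_1}{n}\sum_{l=1}^G\omega_l\,
\chi\Bigl(\frac{\tau-z_l}{\ell}\Bigr).
\]
The $j$-th derivative of the perturbation is $O(n^{j/s-1})$. So (A3) holds,
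and $f_\omega$ maps each cube onto itself. Near a core, $f_\omega$ is a
translation that preserves $\lambda_n$. Hence flipping $\omega_l$ changes the
law of $f_\omega(\tau_i)$ only on the part of the $l$-th cube outside its
core.

Call a cube ambiguous if it contains exactly one data point and that point is
in its core. Given the data and the other bits, the bits of the $Y$ ambiguous
cubes are still independent and fair. With probability $1-o(1)$, the labels of
the points outside all the cubes affinely span $\R^q$. These labels are
determined by the data. So an output satisfying (\ref{eq:exact}) determines
$A$ and $b$, and then all the ambiguous bits. The average probability of
success is therefore at most $\E\,2^{-Y}+o(1)$.

Let $p\asymp n^{-d/s}$ be the probability of a cube. Then
\[
\E Y=GN2^{-d}p(1-p)^{N-1}\ge cNe^{-2Np},\qquad
\E\,Y(Y-1)\le\frac{(\E Y)^2}{(1-p)^2},
\]
where we used $1-2p\le(1-p)^2$. If $Np\le1$, then $\E Y\ge cN$. If
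$1<Np\le\frac{d}{4s}\log n$, then $\E Y\ge cn^{d/(2s)}$. So $\E Y\to\infty$
when the constant in the theorem is small enough. By Chebyshev's inequality,
$Y\to\infty$ in probability.
\end{proof}

Theorem~\ref{thm:exact} displaces some labels by one step. To rule out
approximate recovery we must hide the grid altogether. Independent shifts of
small cubes are not enough for this, since two points in one cube would still
differ by a lattice vector. We therefore bend the grid at every scale.

Let $p$ be a smooth, compactly supported probability density on $\R^d$. Let
$W\ge0$ be a smooth $\Z^q$-periodic function with mean $1$. For
$g:\R^d\to\R^q$, define
\[
p_g(y)=Z_g^{-1}\,p(y)\,W(\nu(y)+g(y)),
\]
where $Z_g$ is the normalizing constant. If $W$ is concentrated near $\Z^q$,
then $p_g$ lives near a bent copy of $\Gamma_n$. The next proof uses the
second moment method \cite{insu}, with a moment bound modeled on Berman's
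local nondeterminism \cite{berman}.

\begin{theorem}\label{thm:hide}
There is a random smooth $g:\R^d\to\R^q$, with a law not depending on $p$ or
$W$, that always satisfies
\begin{equation}\label{eq:g}
\|g\|+\|\nabla g\|\le Cn/\log n,\qquad
\|\nabla^jg\|\le C_jn^{j/s}\quad(j\ge2),
\end{equation}
and has the following property. For fixed $p$ and $W$, if
$N=o(n^{d/s}/\log^{d+1}n)$, then the total variation distance between
$\E\,p_g^{\otimes N}$ and $p^{\otimes N}$ tends to $0$.
\end{theorem}

\begin{proof}
Put $w=n^{-1/s}$ and $b=1/\log n$. Let $\ell$ range over those of the scales
$w,2w,4w,\dots$ that are at most $1$. Let $\chi$ be smooth, equal to $1$ on
$[-1,1]^d$, and supported in $[-2,2]^d$. With independent vectors
$\xi^\alpha_{\ell,z}$ uniform on $[-1,1]^d$, define
\[
g^\alpha(y)=\frac{b}{w^2}\sum_\ell\sum_{z\in\ell\Z^d}
\ell\;\xi^\alpha_{\ell,z}\cdot(y-z)\;\chi\Bigl(\frac{y-z}\ell\Bigr).
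\]
Scale $\ell$ contributes at most $C_jbw^{-2}\ell^{2-j}$ to the $j$-th
derivative. There are $O(\log n)$ scales, and $w^{-2}\le n$. This gives
(\ref{eq:g}), with constants depending only on $d,s,j$. In the rest of the
proof, constants may also depend on $p$ and $W$.

\emph{Oscillatory integrals.} Let $g'$ be an independent copy of $g$. For
$k,k'\in\Z^q$, not both zero, put $\Lambda=\max(\|k\|_\infty,\|k'\|_\infty)$
and
\[
\phi=(k+k')\cdot\nu+k\cdot g+k'\cdot g',\qquad
J_{k,k'}=\int p(y)\,e^{2\pi\sqrt{-1}\,\phi(y)}\,dy .
\]
Split the integral by a smooth partition of unity at scale $w$, centered at
the points of $w\Z^d$. Only a bounded set $\mathcal C$ of $O(w^{-d})$ centers
contributes. Near a center $y$, write
\[
\phi(y+wu)=\phi(y)+w\nabla\phi(y)\cdot u+\phi_2(u).
\]
By (\ref{eq:g}), the derivatives of $\phi_2$ of orders $1,\dots,d+1$ are
$O(\Lambda)$ for bounded $u$. Absorb the exponential of $\phi_2$ into the
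amplitude, and integrate by parts $d+1$ times against the linear phase.
Together with the trivial bound, this gives
\begin{equation}\label{eq:J}
|J_{k,k'}|\le Cw^dS,\qquad S=\sum_{y\in\mathcal C}F(y),\qquad
F(y)=\min\Bigl\{1,\Bigl(\frac{\Lambda}{w\|\nabla\phi(y)\|}\Bigr)^{d+1}\Bigr\}.
\end{equation}
If $k'=0$, then $\|\nabla\phi\|\ge n\Lambda/2$ for large $n$. Hence
$|J_{k,0}|\le C(wn)^{-d-1}\le Cn^{-(d+1)/2}$. The Fourier coefficients
$\hat W(k)$ are summable, and $N\le n^{d/2}$. Thus, uniformly in $g$,
\begin{equation}\label{eq:Z}
Z_g=1+\sum_{k\ne0}\hat W(k)J_{k,0}=1+o(1/N).
\end{equation}

\emph{Moments of $S$.} We claim that, uniformly in $(k,k')\neq0$,
\begin{equation}\label{eq:mom}
\E\,S^t\le t!\,(C\log^{d+1}n)^t,\qquad t=1,2,\dots .
\end{equation}
By symmetry we may assume $|k_\alpha|=\Lambda$ for some $\alpha$. Fix
$y_1,\dots,y_t\in\mathcal C$. Let $\Delta$ be the smallest of $1$ and the
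distances $\|y_t-y_i\|_\infty$, $i<t$.

Suppose $\Delta\ge3w$. Choose a scale with $\Delta/6<\ell\le\Delta/3$, and a
point $z\in\ell\Z^d$ with $\|z-y_t\|_\infty\le\ell/2$. The cutoff of the term
$(\ell,z)$ equals $1$ near $y_t$ and vanishes near $y_1,\dots,y_{t-1}$.
Condition on all the random vectors except $\xi^\alpha_{\ell,z}$. Then
$F(y_1),\dots,F(y_{t-1})$ are fixed, while $\nabla\phi(y_t)$ is uniform on a
cube of side $2\Lambda b\ell/w^2$. As a function of this gradient, $F(y_t)$
has integral $C(\Lambda/w)^d$ over $\R^d$. Its conditional mean is therefore
at most $C(w/(b\ell))^d$.

If $\Delta<3w$, we use $F\le1$. In both cases
\[
\E\prod_{i\le t}F(y_i)\le Cb^{-d}(1+\Delta/w)^{-d}\;\E\prod_{i<t}F(y_i).
\]
Moreover,
\[
\sum_{y_t\in\mathcal C}(1+\Delta/w)^{-d}\le
\sum_{y\in\mathcal C}\Bigl(w^d+\sum_{i<t}(1+\|y-y_i\|_\infty/w)^{-d}\Bigr)
\le Ct\log n .
\]
Summing over $y_1,\dots,y_{t-1}$ gives
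$\E S^t\le Ct\,(\log n)^{d+1}\,\E S^{t-1}$, which proves (\ref{eq:mom}).

\emph{The likelihood ratio.} Let $\mathcal L$ be the density of
$\E\,p_g^{\otimes N}$ with respect to $p^{\otimes N}$. By (\ref{eq:Z}) and the
Fourier expansion of $W$,
\begin{align*}
\int\mathcal L^2\,p^{\otimes N}
&=(1+o(1))\,\E\Bigl(\int p\,W(\nu+g)\,W(\nu+g')\Bigr)^N\\
&\le(1+o(1))\,\E\exp\Bigl(N\sum_{(k,k')\ne0}|\hat W(k)\hat W(k')|\,|J_{k,k'}|\Bigr).
\end{align*}
The weights $|\hat W(k)\hat W(k')|$ have a finite sum. By convexity of the
exponential, (\ref{eq:J}) and (\ref{eq:mom}), the last expectation is at most
\[
\sup_{(k,k')\ne0}\E\,e^{CNw^dS}\le\sum_{t\ge0}(CNw^d\log^{d+1}n)^t=1+o(1).
\]
So $\mathcal L$ has mean $1$ and variance $o(1)$, which proves the theorem.
\end{proof}

We measure approximate recovery by the error after the best real affine fit,
\[
\mathrm{err}(T)^2=\min_{A\in\R^{q\times q},\,b\in\R^q}\
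\frac1N\sum_{i=1}^N\|At_i+b-\nu_i/n\|^2,\qquad T\in\R^{q\times N}.
\]
Exact recovery gives error $0$, and the trivial output $T=0$ gives error
$O(1)$.

\begin{theorem}\label{thm:nothing}
There is $c_0=c_0(d)>0$ with the following property. Let $\sigma=\sigma_0/n$
for any fixed $\sigma_0>0$, and let $N=o(n^{d/s}/\log^{d+1}n)$. Then every
estimator has $\mathrm{err}(T)\ge c_0$ with probability at least $1/2-o(1)$ on
some instance.
\end{theorem}

\begin{proof}
Write $U=[0,1]^d$. Fix a nonzero smooth function $\vartheta$ supported in the
interior of $U$, with $\|\nabla\vartheta\|\le1/2$. The diffeomorphisms
$\Phi_0(x)=x$ and $\Phi_1(x)=x+\vartheta(x)e_1$ preserve $U$. Fix a smooth,
compactly supported density that is a positive constant on $U$. For $l=0,1$,
let $p$ be its image under $\Phi_l$. Choose $W$ supported within distance
$\zeta$ of $\Z^q$, where $\zeta>0$ is small in terms of $d$ and $\sigma_0$.

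For each $l$ and $g$ we build an instance. Put $\Psi(y)=y+(g(y),0)/n$. By
(\ref{eq:g}), $\Psi$ tends to the identity in $C^1$ and has bounded
derivatives of orders $1,\dots,s$. Draw $y$ from $p_g$ conditioned on $U$. Let
$\tau$ be the point of $\Gamma_n$ nearest to $\Psi(y)$, and set
\[
x=\Phi_l^{-1}(y),\qquad f=\Phi_l^{-1}\circ\Psi^{-1},\qquad
\Omega=\Psi\bigl([2\zeta/n,1-2\zeta/n]^d\bigr).
\]
Then (A1) and (A3) hold. We have $x=f(\Psi(y))$ and
$\|\Psi(y)-\tau\|\le\zeta/n$. For small $\zeta$, this gives (A4) and puts
$\tau$ within $1/n$ of $\Omega$. The density of $\tau$ with respect to
$\lambda_n$ is proportional to
\[
\int_{\|u\|\le\zeta}W(u)\,\tilde p\bigl(\tau+(u,0)/n\bigr)\,du,\qquad
\tilde p=|\det\nabla\Psi^{-1}|\;(p1_U)\circ\Psi^{-1}.
\]
This expression is at most $C$ everywhere and at least $c$ on $\Omega$, with
constants depending only on $d$. So (A2) holds too.

For each $l$, the law of $(x_1,\dots,x_N)$, averaged over $g$, is within
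$o(1)$ in total variation of the law of $N$ independent uniform points in $U$.
To see this, apply Theorem~\ref{thm:hide} to $\lceil2N/\!\int_Up\rceil$
points, keep the first $N$ that fall in $U$, and apply $\Phi_l^{-1}$. There
are enough such points with probability $1-o(1)$ under $p$, and hence also
under the mixture. Given $g$ and that there are enough, the points kept are
independent with the required conditional law.

In these instances, $\nu_i/n$ differs from the first $q$ coordinates of
$\Phi_l(x_i)$ by $o(1)$, uniformly. Let $\mathrm{err}_l$ be the error measured
against those coordinates. It depends only on the data and on $T$.

Now let the data be uniform on $U$. The $q+2$ functions
$1,x^1,\dots,x^q,x^1+\vartheta(x)$ are linearly independent on $U$. Form the
$(q+2)\times N$ matrix of their values at the data, divided by $\sqrt N$. By
the law of large numbers, its smallest singular value is at least some
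$3c_0>0$ with probability $1-o(1)$. Suppose that both $\mathrm{err}_0$ and
$\mathrm{err}_1$ were below $2c_0$. The matrix would then be within Frobenius
distance $2\sqrt2\,c_0<3c_0$ of a matrix whose rows lie in the span of $e^T$
and the rows of $T$. That matrix has rank at most $q+1$, a contradiction.

So for some $l$, the event $\mathrm{err}_l\ge2c_0$ has probability at least
$1/2-o(1)$ under uniform data. The same is true under the $l$-th mixture, and
therefore for some value of $g$.
\end{proof}

\section{Computational Issues}\label{sec:comp}

The one costly step is listing the integer points of $\cK_i$. We use the
following result of Dadush, Peikert and Vempala
\cite[Theorems 1.1, 3.5 and 4.2]{dpv}. Let a convex body in $\R^\kappa$ be
given by a membership oracle, together with the radii of an inner and an outer
ball about the origin. Then its integer points can be listed in expected time
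$2^{O(\kappa)}G$, up to a factor polynomial in the input length. Here $G$ is
the largest number of integer points in a translate of the body.

This is the reason for drawing only $\kappa=\lceil\beta\log N\rceil$
neighbors. Lemma~\ref{lem:inv} holds for every $\eta>0$, so $\beta$ can be as
small as we like, at the price of the constants $c_*$, $C_*$ and $n_0$. We
count arithmetic operations, and charge $O(mk^2)$ for the singular value
decomposition of an $m\times k$ matrix.

\begin{theorem}\label{thm:time}
For every $\gamma>0$ one can choose $\beta$ so that the following holds. On
the event of Theorem~\ref{thm:main}, once the sets $I_i$ are known, $T$ is
computed with an expected
\[
O\bigl(N(mk^3+N^\gamma)\bigr)
\]
operations, where $k=\max_i|I_i|=O(Nn^{-d/s})$ and the constants may depend on
$\gamma$. When $N=O(n^{d/s}\log n)$, this is $O(mN^{1+\gamma})$.
\end{theorem}

\begin{proof}
The polytope $\cK_i$ contains the ball of radius $\delta$ and lies in a ball
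of radius $O(n\sqrt\kappa)$. Testing membership and finding a witness are
linear programs, with $O(\kappa)$ constraints and rational data of $O(\log n)$
bits. The difference of two integer points in a translate of $\cK_i$ lies in
$2\cK_i$. So $G\le(CH)^q$ by Theorem~\ref{thm:local}. The enumeration
therefore costs $N^{O(\beta)}$ times a power of $\log N$, which is
$O(N^\gamma)$ for small $\beta$. The tests (\ref{eq:test}) cost $O(k)$.

The null vectors can be computed without forming $B$. Starting from $I_1$, move
from $i$ to $j\in I_i$ whenever the restriction of $V_j$ to $I_i\cap I_j$ has
dimension $q+1$. Extend the vector from $I_i$ to $I_j$ by solving a linear
system in $q+1$ unknowns. The proof of Theorem~\ref{thm:main} shows that every
neighborhood is reached. There are at most $Nk$ pairs, and each costs
$O(k^2)$.
\end{proof}

The sets $I_i$ can be found by direct comparison in $O(mN^2)$ operations. The
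steps are collected below.

\begin{center}
\fbox{\parbox{13.5cm}{
{\bf Algorithm ITSA} (Integer Tangent Space Alignment). The input is
$x_1,\dots,x_N$, the resolution $n$, and the parameters of
section~\ref{sec:local}. The output is an integer $q\times N$ matrix $T$.
\begin{description}
\item[Step 1.] [Finding local integer coordinates.] For each $i$:
\begin{description}
\item[1.1] Find $I_i$ and the tangent coordinates $\theta_j$, $j\in I_i$.
\item[1.2] Draw $\kappa$ indices from $I_i$, and list the integer points of the
polytope (\ref{eq:K}).
\item[1.3] Find a witness polynomial for each point. Keep its rounded values on
$I_i$ if it passes (\ref{eq:test}).
\end{description}
\item[Step 2.] [Choosing a basis.] Select $q$ vectors kept at $i=1$ that
generate the others over $\Z$.
\item[Step 3.] [Aligning.] Extend them to null vectors of the matrix
(\ref{eq:B}), and return these as the rows of $T$.
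\end{description}}}
\end{center}

\section{Conclusions and Future Work}\label{sec:con}

Under (A1)--(A4), equally spaced coordinates can be read off exactly from
unorganized data, with no isometry assumption on $f$. For noise at most a
small multiple of the step $1/n$, the minimax sample size for exact recovery
has order $n^{d/s}\log n$. When the noise is of that order, the worst-case
error passes from a constant to zero while $N$ grows by only a power of
$\log n$. Several questions remain.

1. The results are asymptotic for fixed $d,s,L$. Our constants are very large,
and we report no experiments. A practical version would probably replace the
exact enumeration by basis reduction, and would estimate $n$ from the data.

2. Theorems~\ref{thm:main} and \ref{thm:nothing} locate the threshold for
\emph{approximate} recovery only up to a factor $\log^{d+2}n$. We expect its
order to be $n^{d/s}$.

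3. For Gaussian noise somewhat larger than $1/n$, individual labels are lost,
but a weak periodic signal survives. We do not know how many points are then
needed to recover $f$.

4. Our proof uses the arithmetic of equally spaced levels. It would be
interesting to find the sample size for a product of arbitrary unknown sets of
levels.

\end{document}
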